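# Online Percentile Billing with Constrained Resources and Heterogeneous Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandwidth is usually billed at a percentile of usage, so each link has some free intervals. The rent/buy model of Maghakian et al. (2023) replaces the percentile by the maximum and gives these intervals up. We analyze the percentile problem itself, for $m$ links with arbitrary capacities and prices over $T$ intervals. The benchmark is the offline optimum with $k$ free intervals per link, and we ask how many an online algorithm needs to match it.

Given two correctly predicted costs, $O(k/\gamma^2)$ free intervals suffice to come within a factor $1+\gamma$ of the optimum, independently of $m$ and $T$. When all resources are percentile links, we obtain sharper results.

- With the optimal billed levels as a prediction, $28k$ free intervals match the optimum. No factor below $3/2$ does, even with exact look-ahead.
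- For $k\ge3/\epsilon$, reaching the factor $1+O(\epsilon)$ takes capacities enlarged by $\Theta(\epsilon^{-1}\log\epsilon^{-1})$, in the worst case over links and percentiles.
- An unordered forecast of the peaks, with a schedule for it that uses $k$ free intervals, removes this barrier. Then $k+O(\lceil\eta\rceil)$ free intervals suffice at the original capacities, where $\eta$ is the forecast error.

For links with different percentiles and given levels, we bound the optimal factor by $O(\log\log mT)$ and prove a nearly matching lower bound.

## 1. Introduction

Bandwidth is a major operating cost of content delivery networks and cloud providers. Under the standard contract, the busiest 5% of a link's intervals are discarded and the largest remaining load is billed. An operator with many links can therefore carry much of its peak traffic for free by letting the links burst in turn. Traffic engineering systems are built around this observation (Goldenberg et al., 2004; Singh et al., 2021).

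Competitive analysis has mostly used a simpler contract. Adler et al. (2011) gave optimal online algorithms for links billed by their average or maximum load. Maghakian et al. (2023) added predictors of two different quantities: a parameter of the optimal solution, and a window of future demand. They model the percentile as a maximum, on the grounds that traffic cannot be steered precisely enough to use the free intervals.

Suppose traffic can be steered. Can the free intervals then be used online, and which quantities must be predicted? The obstacle is that a burst is indivisible. A peak can use up one free interval of a large link, or one free interval on each of many small links. Either choice may be ruinous later.

**Our Contributions.** To our knowledge, we give the first multiplicative online guarantees for percentile billing with unequal capacities that are independent of the number of links.

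- For a common percentile, bursts can be scheduled online using a constant factor more free intervals than the optimum (Theorem 3.1). General load-balancing methods lose $O(\log m)$.
- Two predicted numbers determine a near-optimal break-even policy, when the algorithm has a constant factor more free intervals (Theorem 4.1).
- For percentile links alone, we determine the order of the spare capacity needed to bring this factor near one. Look-ahead does not reduce it (Theorems 4.3 and 4.4).
- In the same setting, a forecast of a different quantity, the load-duration curve, brings the factor to one without spare capacity. The guarantee degrades linearly with the error (Theorem 4.5).
- With mixed percentiles, the optimal factor is unbounded but at most doubly logarithmic (Theorem 5.1).

## 2. Background

Algorithms with predictions should be near-optimal when their predictions are right and keep a guarantee when they are wrong (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018). Following Maghakian et al. (2023), we distinguish *parameter predictors*, which describe an optimal solution, from *input predictors*, which describe the demand. Under maximum billing, one correct parameter recovers the offline optimum. We show that percentile billing behaves differently.

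Losing a single free interval can change a bill from zero to a large amount. We therefore use resource augmentation (Sleator & Tarjan, 1985): the algorithm has more free intervals, or more capacity, than the benchmark.

## 3. Percentile Billing with Constrained Resources

In each interval $t=1,\dots,T$, a demand $d(t)$ is revealed. It must be split at once among AVG resources, which are billed by their average load, and $m$ percentile links. Every resource has a capacity and a positive price, and $d(t)$ never exceeds the total capacity.

Let $X$ be the total AVG capacity. Let $H(x)$ be the cost of sending $x\le X$ through the AVG resources in one interval, cheapest first. The function $H$ is convex, increasing and piecewise linear, with $H(0)=0$.

Link $j$ has capacity $D_j$ and price $c_j$. With $k$ *free intervals*, its *level* $p_j$ is its $(k+1)$-st largest load, and it costs $c_jp_j$. Maximum billing is $k=0$, and the 95th percentile is $k=T/20$. We take $k\ge1$ and write $\mathrm{OPT}_k$ for the offline optimum.

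The online algorithm is billed with $K\ge k$ free intervals. It has *headroom* $\alpha$ if it may load link $j$ up to $\alpha D_j$. Unless stated otherwise, $\alpha=1$.

### 3.1. Levels and Bursts

Fix the levels. Link $j$ then has *burst capacity* $b_j=D_j-p_j$. Discard links with $b_j=0$, sort the rest so that $b_1\ge\dots\ge b_m$, and put $b(S)=\sum_{j\in S}b_j$ and $B=\sum_jb_j$.

Traffic that fits neither within the levels nor in the AVG allocation forms a *peak* $r_t\in(0,B]$. A *cover* of this peak is a set $S_t$ of links with $b(S_t)\ge r_t$. The *usage* of a schedule is the largest number of covers containing one link. If the usage is at most $K$, the percentile bill is at most $\sum_jc_jp_j$.

Let $\kappa(r)$ be the minimum usage for a sequence $r$. Define the *pressure* of $r$ by

$$\mu(r)=\sup_{\theta>0}\frac{\sum_t\min\{r_t,\theta\}}{W(\theta)},\qquad W(\theta)=\sum_j\min\{b_j,\theta\}.$$

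Every cover satisfies $\min\{r_t,\theta\}\le\sum_{j\in S_t}\min\{b_j,\theta\}$. Summing over $t$ gives

$$\mu(r)\le\kappa(r).\tag{1}$$

Note that $W(\theta)$ is nondecreasing and $W(\theta)/\theta$ is nonincreasing.

### 3.2. Scheduling Bursts without Predictions

We group the links in two ways. The *blocks* double in cardinality: $G_0=\{1\}$ and $G_s=\{2^{s-1}+1,\dots,2^s\}$.

The *pools* double in capacity. Scan the links from smallest to largest. The smallest link is the first pool. Each later pool is closed as soon as its capacity reaches the total capacity of the earlier pools. Leftover links belong to no pool.

Each block and each pool has its own cyclic pointer.

> **Algorithm 1: POOL.** For a peak $r$, let $h=|\{j:b_j\ge r\}|$ and $\tau=\sum_{j>h}b_j$.
>
> 1. If $\tau\ge\max\{4,h\}\,r$, choose the last pool contained in $\{h+1,\dots,m\}$. Take its next links until they cover $r$.
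> 2. Otherwise, if $h\ge1$, take the next link of block $G_{\lfloor\log_2h\rfloor}$.
> 3. Otherwise, take all links.

The first test compares two ways of serving peaks of size $r$. One free interval per link serves $h$ of them on large links, or about $\tau/r$ of them on small links.

**Theorem 3.1.** *POOL covers every peak, and its usage is at most*

$$\min\{28\mu(r)+2,\ 28\lceil\mu(r)\rceil\}\le28\,\kappa(r).$$

See Appendix A.1 for the proof. POOL is deterministic and needs neither $k$ nor $T$. Without AVG resources, running it with the optimal levels gives a bill of at most $\mathrm{OPT}_k$ when $K=28k$.

## 4. Online Algorithms with Predictions

### 4.1. Parameter Predictions

The optimal levels form an $m$-dimensional vector, and they need not favor the cheapest links. Nevertheless, two numbers are enough. Let $U$ and $V$ predict the optimum's spending on percentile links and on AVG resources. We turn them into two break-even points, $\beta$ and $z$.

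> **Algorithm 2: parPOOL**, with inputs $U,V,k$ and $\gamma\in(0,1]$.
>
> 1. Raise the levels, cheapest link first, until they cost $(1+\gamma)U$ or all links are full. Let $\beta=\sum_jp_j$.
> 2. Let $k_1=(2+1/\gamma)k$. Let $z$ be the largest value in $[0,X]$ such that
> $$\Phi(z):=k_1\sum_j\big[H(z)-H((z-b_j)^+)\big]\le\gamma V.$$
> 3. In interval $t$, put $u_t=(d(t)-\beta)^+$ and $r_t=\min\{B,(u_t-z)^+\}$. Carry $d(t)-u_t$ within the levels, send $u_t-r_t$ to the AVG resources, and give $r_t$ to POOL if it is positive.

This allocation respects all capacities, whatever the predictions.

**Theorem 4.1.** *Suppose some solution with $k$ free intervals spends at most $U$ on percentile links and at most $V$ on AVG resources. With $K=28\lceil(1+1/\gamma)(2+1/\gamma)k\rceil$ free intervals, parPOOL pays at most $(1+\gamma)(U+V)$.*

A standard doubling argument handles wrong predictions.

**Corollary 4.2.** *Given any estimate $\hat C>0$, let $C^*=\max\{\hat C,\mathrm{OPT}_k\}$. There is an online algorithm that pays at most $12C^*$ with $K=168k\,(1+\lceil\log_2(C^*/\hat C)\rceil)$.*

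Both proofs are in Appendix A.2.

### 4.2. Look-Ahead Predictions

An operator would prefer $K$ close to $k$. Parameter and look-ahead predictors cannot provide this, even when both are perfect.

**Theorem 4.3.** *Consider a randomized algorithm that is told the optimal levels and cost, and sees the next $w$ demands exactly. Suppose its expected bill is always within a finite factor of $\mathrm{OPT}_k$. The following hold for all $k$ and $w$, without AVG resources.*

1. *If $\alpha=1$, then for each $n\ge1$ there is a system with $n+1$ links and $T=(n+1)k+w$ that forces $K\ge\frac{3n}{2n+1}k$.*
2. *If $K\le(1+\epsilon)k$ with $0<\epsilon\le1/8$, then a system with $O(\epsilon^{-2})$ links and $T=O(k\epsilon^{-2}+w\log\epsilon^{-1})$ forces*
$$\alpha\ge\frac{\lfloor\log_4(1/(2\epsilon))\rfloor}{9\epsilon}.$$

For example, take $n=9$ and $w=10k$ in part 1. The benchmark is then billed at the 95th percentile. An algorithm that knows the optimal levels and sees half the billing period ahead still needs 42% more free intervals.

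Part 2 is tight up to a constant factor when $k\ge3/\epsilon$. The matching algorithm needs no look-ahead and only the scalar break-even prediction.

**Theorem 4.4.** *Suppose there are no AVG resources, and let $0<\epsilon\le1/2$. A deterministic algorithm that knows $k$ and the sum $\beta^*$ of the optimal levels pays at most $\mathrm{OPT}_k$, using at most $(1+\epsilon)k+3$ free intervals and headroom $O(\epsilon^{-1}\log\epsilon^{-1})$.*

The proofs are in Appendices A.3 and A.4.

### 4.3. Load-Duration Predictions

The information missing in Theorem 4.3 is how many peaks of each size will occur. Their timing does not matter.

Fix the levels. A *forecast* is an unordered multiset $\hat r$ of peaks in $(0,B]$. A *plan* assigns a cover to each forecast peak. It is computed before the billing period, by any offline method.

Let $N(y)$ and $\hat N(y)$ count the actual and forecast peaks larger than $y$. We define the forecast error as

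$$\eta=\sup_{\theta>0}\frac1{W(\theta)}\int_0^\theta E(y)\,dy,\qquad E(y)=\max_{y'\ge y}|N(y')-\hat N(y')|.$$

Replacing $E$ by $N$ gives $\mu(r)$, so $\eta$ is measured in free intervals. By (1):

- If the two multisets differ by peaks that can be covered with usage $e$, then $\eta\le e$.
- If $|N-\hat N|\le\delta N$ everywhere, then $\eta\le\delta\kappa(r)$. In particular, $O(\delta^{-1}\log T)$ order statistics at geometrically spaced ranks achieve this accuracy.

The function $W(y)/y$ falls continuously from $m$ near zero to $1$ at $B$. Let $\sigma=\lfloor\log_2m\rfloor$. Choose $B=y_0>y_1>\dots>y_\sigma>0$ with

$$W(y_s)=2^sy_s,\tag{2}$$

and put $y_s=0$ for $s>\sigma$. Call $(y_{s+1},y_s]$ *band* $s$, for $0\le s\le\sigma$.

> **Algorithm 3: planPOOL.** For a peak $r$ in band $s$, take the smallest unused forecast peak in $[r,y_s]$ and use its planned cover. If there is none, give $r$ to POOL.

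The bands stop unexpected small peaks from consuming covers reserved for peaks that are much harder to serve.

**Theorem 4.5.** *If the plan has usage $\hat k$, then planPOOL has usage at most*

$$\hat k+28\big\lceil\min\{20\eta,\ \mu(r)\}\big\rceil.$$

*In particular, suppose there are no AVG resources, the levels are optimal, and $\hat k\le k$. Then planPOOL pays at most $\mathrm{OPT}_k$ with $K=k+28\lceil\min\{20\eta,k\}\rceil$.*

See Appendix A.5. The algorithm has no trust parameter. Linear dependence on $\eta$ is necessary: one link with $k$ forecast peaks and $k+e$ actual peaks, all of size $B$, has $\eta=e$ and usage $k+e$.

### 4.4. Comparison of Online Algorithms

| Predictions | Headroom | Free intervals | Bill |
|---|---|---|---|
| Costs $U,V$ | 1 | $O(k/\gamma^2)$ | $(1+\gamma)\mathrm{OPT}_k$ |
| Levels, with or without look-ahead | 1 | $28k$; no factor below $3/2$ | $\mathrm{OPT}_k$ |
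| $\beta^*$, with or without look-ahead | $O(\epsilon^{-1}\log\epsilon^{-1})$; tight for $k\ge3/\epsilon$ | $(1+\epsilon)k+3$ | $\mathrm{OPT}_k$ |
| Levels, forecast, and a plan of usage $k$ | 1 | $k+O(\lceil\eta\rceil)$, at most $29k$ | $\mathrm{OPT}_k$ |

*Table 1.* Guarantees with correct parameter predictions. Only the first row allows AVG resources.

The choice of the second predicted quantity matters. An exact look-ahead window leaves the $3/2$ barrier in place, while a sufficiently accurate unordered forecast removes it.

The constants are not optimized. With $K=T/20$, the second row compares against roughly the 99.8th percentile. Its content is that the factor does not grow with $m$ or $T/k$.

## 5. Mixed Percentiles

Now give link $j$ its own allowance $k_j\in\{1,\dots,T\}$, and fix the levels. Call a sequence of peaks *feasible* if it can be covered using each link $j$ at most $k_j$ times.

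**Theorem 5.1.** *A deterministic online algorithm covers every feasible sequence using each link $j$ at most $O(\log\log mT)\,k_j$ times. Conversely, for arbitrarily large systems, every randomized algorithm has a feasible sequence on which it uses some link $j$*

$$\Omega\!\left(\frac{\log\log mT}{\log\log\log mT}\right)k_j$$

*times in expectation.*

The proof is in Appendix A.6. We make no claim about this algorithm's running time. The lower bound shows that Theorem 3.1 cannot extend to arbitrary allowances.

## 6. Related Work

Adler et al. (2011) showed that offline percentile billing is NP-hard. Goldenberg et al. (2004) and Singh et al. (2021) estimate the billed volume and then choose bursting links online. Our separation of levels from bursts follows theirs, but we know of no comparable worst-case guarantee for their rules. Golubchik et al. (2013) study percentile billing when traffic may be delayed, and Vanerio et al. (2024) study domain planning under the same contract.

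Burst scheduling is a load-balancing problem. The potential method of Aspnes et al. (1997) gives a factor $O(\log m)$, which is optimal for general eligibility sets (Azar et al., 1995). We reuse that method in Theorem 5.1. Bar-Noy et al. (2001) obtain constant factors when each job needs one server from a prefix. Our single-link rules follow that setting, while peaks that need several links require the additional arguments given here. Truncating capacities, as in $W$, is standard in capacitated covering (Carr et al., 2000). The geometric phases in Theorem 4.3 resemble lower bounds for online knapsack (Zhou et al., 2008).

Following a predicted plan and passing the remainder to a fallback appears in online bin packing (Angelopoulos et al., 2022). Measuring error by the cost of serving mispredicted requests follows Bernardini et al. (2022).

## 7. Conclusion

Free intervals can be used online with guarantees independent of the size of the network. Correct parameter predictions lose a constant factor in free intervals. For percentile links alone, an accurate load-duration forecast removes this loss and look-ahead does not.

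The best factor in the second row of Table 1 remains open between $3/2$ and $28$. It is also open whether Theorems 4.4 and 4.5 extend to AVG resources. Our model has a single aggregate demand, and we have not evaluated the algorithms on traces.

## References

Adler, M., Sitaraman, R. K., and Venkataramani, H. Algorithms for optimizing the bandwidth cost of content delivery. *Computer Networks*, 55(18), 2011.

Angelopoulos, S., Kamali, S., and Shadkami, K. Online bin packing with predictions. In *IJCAI*, 2022.

Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., and Waarts, O. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3), 1997.

Azar, Y., Naor, J., and Rom, R. The competitiveness of on-line assignments. *Journal of Algorithms*, 18(2), 1995.

Bar-Noy, A., Freund, A., and Naor, J. On-line load balancing in a hierarchical server topology. *SIAM Journal on Computing*, 31(2), 2001.

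Bernardini, G., Lindermayr, A., Marchetti-Spaccamela, A., Megow, N., Stougie, L., and Sweering, M. A universal error measure for input predictions applied to online graph problems. In *NeurIPS*, 2022.

Carr, R. D., Fleischer, L. K., Leung, V. J., and Phillips, C. A. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

Goldenberg, D. K., Qiu, L., Xie, H., Yang, Y. R., and Zhang, Y. Optimizing cost and performance for multihoming. In *SIGCOMM*, 2004.

Golubchik, L., Khuller, S., Mukherjee, K., and Yao, Y. To send or not to send: Reducing the cost of data transmission. In *INFOCOM*, 2013.

Lykouris, T. and Vassilvitskii, S. Competitive caching with machine learned advice. In *ICML*, 2018.

Maghakian, J., Lee, R., Hajiesmaili, M., Li, J., Sitaraman, R., and Liu, Z. Applied online algorithms with heterogeneous predictors. In *ICML*, 2023.

Purohit, M., Svitkina, Z., and Kumar, R. Improving online algorithms via ML predictions. In *NeurIPS*, 2018.

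Singh, R., Agarwal, S., Calder, M., and Bahl, P. Cost-effective cloud edge traffic engineering with Cascara. In *NSDI*, 2021.

Sleator, D. D. and Tarjan, R. E. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2), 1985.

Vanerio, J., Liu, H., Zhang, Q., and Schmid, S. Baiji: Domain planning for CDNs under the 95th percentile billing model. In *IFIP Networking*, 2024.

Zhou, Y., Chakrabarty, D., and Lukose, R. Budget constrained bidding in keyword auctions and online knapsack problems. In *WINE*, 2008.

## A. Proofs

### A.1. Proof of Theorem 3.1

Write $\mu$ for the pressure of the whole sequence. Each peak satisfies $W(r)=hr+\tau$. We treat the three rules separately.

*Rule 1.* Since $\tau>0$, the first pool lies in $\{h+1,\dots,m\}$, so the chosen pool $P$ exists. Let $A$ be the capacity of $P$ together with all earlier pools. Then $b(P)\ge A/2$. The remaining links of index above $h$ do not complete another pool, so $\tau<2A$. Hence

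$$b(P)>\tau/4\ge r.$$

The rule therefore finds a cover of distinct links. Each is smaller than $r$, so the cover has capacity below $2r$.

Now let $r$ be the largest peak ever sent to $P$, with its values $h$ and $\tau$. The peaks sent to $P$ have total size at most $\mu W(r)\le2\mu\tau\le8\mu\,b(P)$. Their covers have total capacity at most $16\mu\,b(P)$. Links are taken cyclically, so each is used at most $\lceil16\mu\rceil$ times.

*Rule 2.* The chosen link has index at most $h$, so it covers the peak. Let $r$ be the smallest peak sent to $G_s$. The number of peaks sent there is at most

$$\mu W(r)/r\le\mu\,(h+\max\{4,h\}),\qquad h\le2^{s+1}-1.$$

The factor in parentheses is at most $5$ for $s=0$, at most $7$ for $s=1$, and at most $2^{s+2}$ otherwise. In each case it is at most $8|G_s|$. Each link is therefore used at most $\lceil8\mu\rceil$ times.

*Rule 3.* These peaks exceed $B/4$, and all peaks have total size at most $\mu W(B)=\mu B$. There are at most $4\mu$ of them.

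A link belongs to at most one pool and one block. Its usage is at most $\lceil16\mu\rceil+\lceil8\mu\rceil+4\mu$. The theorem follows from (1) and the integrality of $\kappa$. □

### A.2. Proofs of Theorem 4.1 and Corollary 4.2

Let the reference solution have levels $p_j^*$ and AVG amounts $x_t^*$. Let $S_t^*$ be the set of links above their level in interval $t$. Each link lies in at most $k$ of these sets.

*Step 1: changing the levels.* We construct sets $S_t$ of usage at most $k_1$ such that

$$u_t\le x_t^*+b(S_t)\quad\text{for all }t.\tag{3}$$

If parPOOL fills every link, empty sets suffice. Otherwise, let $\lambda$ be the price of the cheapest link that is not full, and put

$$\Delta_+=\sum_j(p_j-p_j^*)^+,\quad \Delta_-=\sum_j(p_j^*-p_j)^+,\quad C_-=\sum_jc_j(p_j^*-p_j)^+\le U.$$

Links contributing to $\Delta_+$ have price at most $\lambda$, and links contributing to $\Delta_-$ have price at least $\lambda$. Thus

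$$\lambda\Delta_+\ge\sum_jc_j(p_j-p_j^*)^+\ge C_-+\gamma U\ge(1+\gamma)\lambda\Delta_-.$$

When $S_t^*$ bursts, replacing $p^*$ by $p$ changes the available capacity by

$$\sum_{j\notin S_t^*}(p_j-p_j^*)\ge\frac{\gamma}{1+\gamma}\Delta_+-\sum_{j\in S_t^*}(p_j-p_j^*)^+.$$

Summed over $t$, the last sum is at most $k\Delta_+$. The change is therefore negative in at most $(1+1/\gamma)k$ intervals. In those intervals let $S_t$ contain all links, and elsewhere let $S_t=S_t^*$. This proves (3).

*Step 2: the AVG cost.* Let $x_t=u_t-r_t$. If $x_t>z$, then $r_t=B$, and (3) gives $x_t\le x_t^*$. Otherwise, (3) and the convexity of $y\mapsto H(y^+)$ give

$$\begin{aligned}H(x_t)-H(x_t^*)&\le H(z)-H\big((z-b(S_t))^+\big)\\&\le\sum_{j\in S_t}\big[H(z)-H((z-b_j)^+)\big].\end{aligned}$$

The second inequality holds because $v\mapsto H(z)-H((z-v)^+)$ is concave and vanishes at zero. Summing over $t$, the AVG cost is at most $V+\Phi(z)\le(1+\gamma)V$.

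*Step 3: the pressure.* If $B=0$ there are no peaks, so assume $B>0$. Let $e_t=(x_t^*-z)^+$. By (3), $r_t\le b(S_t)+e_t$, so

$$\sum_t\min\{r_t,\theta\}\le k_1W(\theta)+\sum_t\min\{e_t,\theta\}.$$

We show that the last sum is at most $(k_1/\gamma)W(\theta)$. It vanishes if $z=X$ or $V=0$. Otherwise, continuity gives $\Phi(z)=\gamma V$, and hence $z>0$.

Let $\lambda'$ be the right derivative of $H$ at $z$, and put $\theta_0=H(z)/\lambda'$. Convexity gives $H(x_t^*)\ge\lambda'(\theta_0+e_t)$ whenever $e_t>0$. It also gives $\Phi(z)\le k_1\lambda'W(\theta_0)$. Therefore

$$\sum_{t:e_t>0}(\theta_0+e_t)\le\frac V{\lambda'}\le\frac{k_1}{\gamma}W(\theta_0).$$

For $\theta\ge\theta_0$, the claim follows because $W$ is nondecreasing. For $\theta<\theta_0$, the number of positive $e_t$ is at most $(k_1/\gamma)W(\theta_0)/\theta_0\le(k_1/\gamma)W(\theta)/\theta$, and each contributes at most $\theta$.

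Thus $\mu(r)\le(1+1/\gamma)k_1$. By Theorem 3.1, no link bursts more than $K$ times, so the percentile bill is at most $(1+\gamma)U$. □

*Proof of Corollary 4.2.* Run parPOOL with $\gamma=1$ and $U=V=C$, starting from $C=\hat C$. If serving the next interval would take the current run's AVG cost above $2C$ or its usage above $168k$, double $C$ and start a new run with that interval.

The optimum, restricted to the intervals of a run, is a valid reference solution once $C\ge\mathrm{OPT}_k$. No doubling occurs after that point. So there are at most $1+\lceil\log_2(C^*/\hat C)\rceil$ runs, and the final $C$ is at most $2C^*$. Levels only rise, and the final levels cost at most $2C$. The AVG costs of all runs sum to at most $4C$. □

### A.3. Proof of Theorem 4.3

Every input below can be served with all levels zero. The parameter predictions are thus the same on all inputs. A finite ratio requires that, almost surely, each link carries traffic in at most $K$ intervals.

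We separate phases by $w$ idle intervals and pad all inputs to a common length. The distribution of the decisions in a phase then does not depend on what follows it.

*Part 1.* Take $n$ unit links and one large link of capacity $n+1$. The first phase has $k$ demands of size $n$. Let $v$ be the expected number served without the large link. There are two continuations.

- There are $k$ demands of size $n+1$. The optimum serves the first phase on the unit links. Counting the algorithm's uses of the large link gives $K\ge2k-v$.
- There are $kn$ unit demands. The optimum serves the first phase on the large link. Counting all uses gives $(n+1)K\ge nv+nk$.

Eliminating $v$ gives $(2n+1)K\ge3nk$.

*Part 2.* Let $\ell=\lfloor\log_4(1/(2\epsilon))\rfloor$, $M=2\cdot4^\ell$ and $n=M^2$. Then $1/(4\epsilon)<M\le1/\epsilon$. Take $n$ unit links and $M$ large links of capacity $\alpha n+1$.

Phase $i=1,\dots,\ell$ has $k4^i$ demands of size $n/4^i$. Let $v_i$ be the expected number served without any large link.

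After phase $i$, the input may end with $k(M-\sum_{1\le s<i}4^s)$ demands of size $\alpha n+1$. The optimum puts phase $i$ on the unit links and everything else on the large links. The algorithm needs a large link for each final demand, so

$$kM+k4^i-\sum_{s\le i}v_s\le(1+\epsilon)kM\le kM+k.$$

Since $v_s\le k4^s$, this yields $v_i\ge k4^i-k\sum_{s=0}^{i-1}4^s\ge\frac23k4^i$.

Alternatively, all $\ell$ phases are followed by $kn$ unit demands. The optimum now puts all $\ell$ phases on the large links. A phase-$i$ demand that avoids the large links uses at least $n/(\alpha4^i)$ unit links. Counting all uses,

$$kn\Big(1+\frac{2\ell}{3\alpha}\Big)\le(1+\epsilon)k(n+M)\le(1+6\epsilon)kn.$$

Hence $\alpha\ge\ell/(9\epsilon)$. □

### A.4. Proof of Theorem 4.4

Buy levels of total size $\beta^*$, cheapest first. They cost at most $\mathrm{OPT}_k$. The peaks are the positive values of $d(t)-\beta^*$. In this proof take $b_j=D_j$. The optimum then supplies covers of usage at most $k$, which we fix.

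Put

$$\delta=\epsilon/87,\qquad \alpha_0=\frac2\delta\Big(1+\Big\lceil\log_2\frac1\delta\Big\rceil\Big).$$

We choose sets with $\alpha_0b(S_t)\ge r_t$, so headroom $1+\alpha_0$ suffices.

*The algorithm.* A peak has *class* $x$ if $x$ is an integer power of two and $x/2<r\le x$. Define

$$h(x)=|\{j:b_j>\delta x/2\}|,\qquad\tau(x)=\sum_{j>h(x)}b_j.$$

Call a class *wide* if $\tau(x)>\delta xh(x)$. The first $\lfloor2k\tau(x)/x\rfloor$ peaks of each wide class are *diverted*: they are divided by $\alpha_0$ and given to one common copy of POOL.

Every other peak takes a single link. It takes the largest index $j\le h(x)$ that this rule has used fewer than $K_1=\lceil(1+3\delta)k\rceil$ times. That link suffices because $\alpha_0b_j>x$.

*The single-link rule never fails.* We claim that for every $j\ge0$, at most $K_1j$ undiverted peaks have $h(x)\le j$.

Call a peak *fine* if its optimal cover contains no link of index at most $h(x)$. At most $kj$ peaks with $h(x)\le j$ are not fine. Class $x$ has at most $2k\tau(x)/x$ fine peaks. So in a wide class, the undiverted peaks are no more numerous than the peaks that are not fine.

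It remains to count fine peaks in classes that are not wide and have $h(x)\le j$. Let $x_0$ be the smallest such class containing a peak. Give link $i$ weight $\delta$ if $i\le h(x_0)$, and weight $2b_i/x_0$ otherwise. The total weight is

$$\delta h(x_0)+2\tau(x_0)/x_0\le3\delta j.$$

In the cover of a fine peak $r$ of class $x\ge x_0$, each link satisfies $b_i/r\le\min\{\delta,2b_i/x_0\}$. The cover therefore has weight at least one. There are at most $3\delta kj$ such peaks, which proves the claim.

Suppose the rule fails on a peak of class $x$. Let $j\ge h(x)$ be maximal such that links $1,\dots,j$ have each been used $K_1$ times. Every peak placed on these links had $h\le j$, since otherwise link $j+1$ was available to it. Together with the failing peak, this gives $K_1j+1$ peaks and contradicts the claim.

*The diverted peaks have small pressure.* Fix $\theta>0$. Link $j$ contributes to $\tau(x)$ only when $x\ge2b_j/\delta$. Summing a geometric series for each link, classes $x\ge2\theta/\delta$ contribute at most

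$$\theta\sum_{x\ge2\theta/\delta}\frac{2k\tau(x)}x\le2\delta k\sum_j\frac{\theta b_j}{\max\{\theta,b_j\}}=2\delta kW(\theta)$$

to $\sum\min\{r/\alpha_0,\theta\}$.

Each smaller class has $\tau(x)\le W(\theta)$, so its diverted peaks have total size at most $2kW(\theta)$. Let $x_1$ be the largest wide class below $2\theta/\delta$. If there is none, these classes contribute nothing. Otherwise, by (1), all peaks in classes $x\le\delta x_1$ have total size at most

$$kW(\delta x_1)\le k\big(\delta x_1h(x_1)+\tau(x_1)\big)\le2k\tau(x_1)\le2kW(\theta).$$

There are $\lceil\log_2(1/\delta)\rceil$ classes in $(\delta x_1,x_1]$. After division by $\alpha_0$, the classes below $2\theta/\delta$ thus contribute at most $\delta kW(\theta)$.

POOL therefore receives pressure at most $3\delta k$. The total usage is at most $K_1+84\delta k+2\le(1+\epsilon)k+3$. □

### A.5. Proof of Theorem 4.5

Planned covers use each link at most $\hat k$ times. Call a peak *rejected* if it is given to POOL. The rejected peaks form a subsequence, so their pressure is at most $\mu(r)$. By Theorem 3.1, it remains to bound their pressure by $20\eta$.

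*Counting rejections.* Put $E_s=E(y_{s+1})$. Let $y$ be the largest forecast value in band $s$ that is unused at the end, or $y_{s+1}$ if there is none.

Every forecast peak in $(y,y_s]$ was taken by an actual peak in $(y,y_s]$. Indeed, an actual peak of this band that is at most $y$ would have chosen a forecast value of at most $y$. For the same reason, every rejected peak of the band lies in $(y,y_s]$. The number of rejections in the band is therefore at most

$$\big(N(y)-N(y_s)\big)-\big(\hat N(y)-\hat N(y_s)\big)\le2E_s.$$

*Summing over bands.* Since $E$ is nonincreasing, $yE(y)\le\eta W(y)$. Letting $y\downarrow0$ also gives $E(0)\le\eta m$. Hence $E_s\le2^{s+1}\eta$ in every band. Equation (2) and the monotonicity of $W$ give $y_{s+1}\le y_s/2$.

Fix $\theta>0$. A band with $y_s\ge\theta$ has $2^s\le W(\theta)/\theta$, so

$$\sum_{s:y_s\ge\theta}\theta E_s\le4\eta W(\theta).$$

For the other bands, use the identity $y_s=2^{-s}\big(W(y_s)-W(y_{s+1})\big)+2y_{s+1}$. It gives

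$$y_sE_s\le2\eta\big(W(y_s)-W(y_{s+1})\big)+4\int_{y_{s+2}}^{y_{s+1}}E(y)\,dy.$$

Over the bands with $y_s<\theta$, the first terms telescope to at most $2\eta W(\theta)$. The second terms sum to at most $4\eta W(\theta)$. Altogether,

$$\sum_s2E_s\min\{y_s,\theta\}\le20\eta W(\theta).\qquad\square$$

### A.6. Proof of Theorem 5.1

*Upper bound.* Group the links by $i=\lfloor\log_2k_j\rfloor$. Group $i$ has $m_i$ links, its own function $W_i$, its own thresholds $y_s$ from (2), and its own copy of POOL.

A cover $S$ assigns group $i$ the *share* $\rho_i=b(S\cap\text{group }i)$. For each group we keep one counter per threshold $y_s>0$ with $s\ge1$, and one further counter. The cover increases them, respectively, by

$$\frac{\min\{\rho_i,y_s\}}{2^{i+1}W_i(y_s)}\qquad\text{and}\qquad\frac{\mathbf 1\{\rho_i>0\}}{2^{i+1}m_i}.$$

There are $q\le(1+\log_2T)(1+\log_2m)$ counters, and each increment is at most one. By the argument for (1), the offline covers keep every counter at most one.

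For each peak, choose the cover minimizing $\sum_ce^{\Lambda_c/2}\Delta_c$, where $\Lambda_c$ is the current value of counter $c$ and $\Delta_c$ is its increment. This cover only determines the shares. Each positive share is then served by its group's POOL.

Let $\Gamma$ be the final value of $\sum_ce^{\Lambda_c/2}$. We have $e^{x/2}\le1+0.65x$ on $[0,1]$, and counters only grow. Comparing each choice with the offline cover and summing gives $\Gamma-q\le0.65\,\Gamma$. So every counter is at most $\Lambda=2\ln(3q)$.

Let $f(\theta)=\sum_t\min\{\rho_i(t),\theta\}$. The ratio $f(\theta)/\theta$ is nonincreasing. For $\theta$ in band $s$, the counter for $y_{s+1}$, or the further counter if $y_{s+1}=0$, gives

$$f(\theta)/\theta\le2^{i+1}\Lambda\,2^{s+1}\le2^{i+2}\Lambda\,W_i(\theta)/\theta.$$

Above $y_0$, both $f$ and $W_i$ are constant. Group $i$ thus has pressure at most $2^{i+2}\Lambda$, and Theorem 3.1 gives usage $O(k_j\log q)$.

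*Lower bound.* Suppose that for an integer $a\ge1$, the expected usage of every link $j$ is at most $ak_j$ on every feasible input. Put

$$g=4a,\quad R=5a,\quad L=g^{R-1},\quad Q=4L,\quad u=Q^L,\quad Y=Lu.$$

For $i=1,\dots,L$, take a *main link* with allowance $k_i=Q^i$ and capacity $Y/k_i$. Add $RY/g$ unit links with allowance one.

The input has $R$ rounds. All indices are active in round one. In each later round, a uniformly random $1/g$ fraction of the active indices remains active, so one index $i^*$ reaches round $R$. In round $s$, each active index $i$ receives a batch of $k_i$ peaks of integer size $g^{s-1}u/k_i$. The batches of a round have equal volume, and their total volume is $Y$.

Every such input is feasible. Serve the last batch of each index on its main link. The other batches have volume at most $Y/g$ per round, and fit on the unit links.

Call a peak of index $i$ *local* if the algorithm's cover includes a main link of index at most $i$. The main links of larger index have total capacity at most $2Y/(Qk_i)=u/(2k_i)$. A peak that is not local therefore draws at least half its size from unit links. The expected volume of such peaks is at most $2aRY/g=RY/2$.

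Given everything up to the end of a round, $i^*$ is uniform among that round's active indices. Hence

$$\mathbb E\left[\frac{\text{number of local peaks of index }i^*}{k_{i^*}}\right]\ge\frac R2.$$

For each fixed input, however, the expected numerator is at most $a\sum_{i\le i^*}k_i\le2ak_{i^*}$. This gives $R\le4a$, a contradiction.

Both $m$ and $T$ are $O(RLQ^L)$, so $\log\log mT=O(a\log a)$ as $a$ grows. This proves the lower bound. □
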